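\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{thm-restate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Imax}{I_{\max}}
\newcommand{\Cert}{\mathrm{Cert}}
\newcommand{\row}{\mathsf{row}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\both}{\mathsf{both}}

\title{Counting to Three:\\ The $N^{3/2}$ Ceiling for Certifying Mutual Information from Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much $f$-mutual information can be certified from the unlabeled contingency table of $N$ paired samples, with no assumption on their distribution. Robertson and Koyejo, extending McAllester and Stratos, bound it by the information in a perfect copy of a uniform variable on $O(N^2)$ symbols. We lower the number of symbols to $O(N^{3/2})$ for every convex $f$, and give an estimator showing that the exponent $3/2$ is optimal. The largest certifiable Shannon information is $\frac32\ln N$ up to $O(\ln\ln N)$, where the previous ceiling was $2\ln N+O(1)$. The largest certifiable $\chi^2$ information is $\Theta(N^{3/2})$, and for total variation it is $1-\Theta(1/N)$. The proof replaces an arbitrary joint law by one with bounded density ratio that imitates its pairwise collisions.
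\end{abstract}

\section{Introduction}

An overseer without ground truth can score two agents by a lower confidence bound on the information that their reports share. How large can such a score be after $N$ tasks? \citet{rk} study this question for estimators that see the \emph{empirical joint type}, which is the table of counts with its row and column names erased. Their main theorem states that a $(1-\delta)$ lower confidence bound on $f$-mutual information is, with probability at least $1-\delta-1/k$, at most $\Imax(2kN^2)$, where
\begin{equation}\label{eq:imax}
\Imax(M):=\frac1M f(M)+\Bigl(1-\frac1M\Bigr)f(0).
\end{equation}

The square is the birthday threshold. Symbols much rarer than $1/N^2$ do not repeat, so an adversary can alter them unnoticed. However, seeing repeats is not enough to certify dependence. A given number of repeated pairs can come from many rare symbols that carry all of the mass. It can also come from fewer, more frequent symbols that carry little of the mass, the remainder being independent noise. Telling these apart takes \emph{triple} collisions, and triples disappear beyond $N^{3/2}$ symbols. We prove that this is the real limit, over all joint distributions.

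\textbf{Our Results.} We keep the hypotheses and the failure probability of \citet{rk}.
\begin{enumerate}
\item \textbf{A lower ceiling for every $f$.} The number $2kN^2$ can be replaced by $k\min\{400N^{3/2},\binom N2\}$ (Theorem~\ref{thm:ceiling}).
\item \textbf{A matching certificate.} A test based on collision counts certifies dependence across a constant multiple of $N^{3/2}$ symbols (Theorem~\ref{thm:attain}).
\item \textbf{Sharp rates.} The two bounds give the optimal leading constant for Shannon information, the optimal order for power divergences, and the optimal order of the gap to $1$ for total variation distance (TVD) (Corollary~\ref{cor:rates} and Table~\ref{tab:compare}).
\end{enumerate}

\textbf{Roadmap.} Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:framework} states the two theorems and sketches their proofs, and Section~\ref{sec:findings} derives the rates. Complete proofs are in Appendix~\ref{app:proofs}.

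\section{Background and Related Work}\label{sec:related}

\textbf{Certification Ceilings.} \citet{ms} prove a ceiling of $\ln(2kN^2)$ for type-based lower bounds on entropy, and pass to mutual information through $I(X;Y)\le H(X)$. \citet{rk} give the version for $f$-mutual information. We follow their strategy of building an indistinguishable surrogate with little information, but with a different surrogate. The familiar $\ln N$ ceilings concern other settings: contrastive estimators \citep{oord,poole}, and KL divergence when one of two unrelated laws is known only through $N$ samples \citep[Theorem~3.1]{ms}. They do not apply here, and our estimator exceeds them.

\textbf{Collisions and Property Testing.} Matching low-order collision moments is a standard way to fool label-invariant tests \citep{rrss,valiant}. \citet{bc} use pairs and triples to test uniformity on an unknown support of size $M$ with $\Theta(M^{2/3})$ samples, and \citet{dks} find the sharp dependence on the accuracy. Our certificate adapts their moment test, and our exponent has the same origin as theirs. More recently, \citet{gates} approximates Shannon information by collision moments, and \citet{hernandez} studies partial identification of the information between a sparse feature and a binary label.

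\textbf{Peer Prediction.} Paying agents by $f$-mutual information goes back to \citet{ks}. \citet{aznag} and \citet{kong} ask which dependence measures obeying data processing can be estimated without bias from finitely many samples. Our subject is one-sided confidence bounds on unbounded alphabets.

\textbf{Rounding and Local Dependence.} We use the constraint-dropping rule of \citet{bf}, leaving spare dimensions as in \citet{bansal}. Regularizers and second-order arguments within a constraint subspace appear in \citet{pv}. Lemma~\ref{lem:pair} is an elementary relative of the Chen--Stein bounds of \citet{agg}. We prove every version that we need.

\begin{table}[t]
\centering
\caption{Information certifiable from the type of $N$ samples at a fixed confidence level.}
\label{tab:compare}
\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Divergence} & \textbf{Previous ceiling} & \textbf{New ceiling} & \textbf{Attained here}\\
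\midrule
Shannon, $t\ln t$ & $2\ln N+O(1)$ & $\frac32\ln N+O(1)$ & $\frac32\ln N-\ln\ln N-O(1)$\\[2pt]
Pearson $\chi^2$, $t^2-1$ & $O(N^2)$ & $O(N^{3/2})$ & $\Omega(N^{3/2})$\\[2pt]
Power, $t^\alpha-1$, $\alpha>1$ & $O(N^{2(\alpha-1)})$ & $O(N^{3(\alpha-1)/2})$ & $\Omega(N^{3(\alpha-1)/2})$\\[2pt]
TVD, $\frac12|t-1|$ & $1-\Omega(N^{-2})$ & $1-\Omega(N^{-1})$ & $1-O(N^{-1})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{What is new here?} A testing lower bound needs one hard pair of distributions. A ceiling needs a surrogate for \emph{every} joint law, including laws in which rare rows meet frequent columns in an arbitrary pattern. Our main contribution is to construct such a surrogate in a regime where the modified rows and columns can collide about $\sqrt N$ times in the sample.

\section{Theoretical Framework}\label{sec:framework}

\subsection{Certification from Types}

Reports take values in countably infinite alphabets, such as the set of all strings. We call values of $X$ \emph{rows}, values of $Y$ \emph{columns}, and pairs \emph{cells}. Throughout, $f:[0,\infty)\to\mathbb R$ is continuous and convex with $f(1)=0$.

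\begin{definition}[$f$-Mutual Information]
For a joint law $P$, let $r_P(x,y)=P(x,y)/(P_X(x)P_Y(y))$ on the support of $P_X\otimes P_Y$. Then $I_f(P)=\E_{P_X\otimes P_Y}f(r_P)$.
\end{definition}

Write $D_M$ for the law under which $X=Y$ is uniform on $M$ symbols, so that $I_f(D_M)=\Imax(M)$. By convexity, $\Imax(M)=f(0)+(f(M)-f(0))/M$ is nondecreasing in the real variable $M\ge1$.

\begin{definition}[Type-Based Certificate]
The type $\mathcal T(S)$ of a sample $S$ of $N$ pairs is its table of counts, up to separate relabelings of the rows and the columns. A \emph{$\delta$-certificate} for $I_f$ is a possibly randomized function $B$ of the type such that $\Pr_{S\sim P^N}[B(\mathcal T(S))\le I_f(P)]\ge1-\delta$ for every $P$.
\end{definition}

\subsection{Statistical Limits for Certification}

\begin{restatable}[The $N^{3/2}$ Ceiling]{theorem}{ceilingthm}\label{thm:ceiling}
Let $N\ge2$ and $k\ge1$ be integers and let $B$ be a $\delta$-certificate for $I_f$. For every joint law $P$, with probability at least $1-\delta-1/k$ over $S\sim P^N$,
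\[
B(\mathcal T(S))\le\Imax\Bigl(k\min\Bigl\{400N^{3/2},\tbinom N2\Bigr\}\Bigr).
\]
\end{restatable}

\begin{proof}[Proof sketch]
For $M=400kN^{3/2}$ we build a surrogate $Q$ with $r_Q\le M$, which forces $I_f(Q)\le\Imax(M)$. Call a row or column light if its mass is at most $1/M$. Only a cell whose row and column are both light can have ratio above $M$. With high probability no draw takes part in two light collisions, so the light part of $P$ matters only through its first and second moments.

We cut the light part into small blocks. Multiplying the mass of a block by $s>1$ and keeping $1/s^2$ copies of it preserves its second moments and frees some mass. The freed mass goes to labels that never repeat. This raises every block to mass $12/M$, but leaves a fractional number of copies of each.

Rounding these numbers independently could put more mass into a frequent row or column than it has. We instead round under linear constraints, maximizing the probability that $B$ exceeds the ceiling plus a small convex regularizer. In every large subspace this probability has a direction of almost nonnegative curvature. The regularizer therefore drives the weights to $0$ or $1$ at little cost. See Appendix~\ref{app:ceiling}.
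\end{proof}

We bound the density ratio because a bound on the support size does not control $I_f$ for all $f$. For $f(t)=t^3-1$, a diagonal law with two atoms $p$ and $1-p$ has $I_f=1/p+1/(1-p)-1$, which is unbounded. The maximum-information lemma of \citet{rk} thus needs a restriction on $f$. Our proof does not use that lemma, and it recovers their theorem for all $f$.

\subsection{Implementing a Matching Certificate}\label{sec:test}

Fix integers $16\le N\le M\le N^{3/2}$ and put $\gamma=M/N^{3/2}$. Let $U_j$ be the fraction of $j$-element subsets of the $N$ draws that lie in a single row. For a constant $a=a(\delta)$, the \emph{collision test} accepts when both of the following hold:
\begin{enumerate}
\item[(i)] two draws share a row if and only if they share a column;
\item[(ii)] $MU_2\ge1-a\gamma$, \ $M^2U_3\le1+a\gamma$, \ and \ $M^4U_5\le a$.
\end{enumerate}
Both conditions depend only on the type. Subtracting a supporting line at $1$ from $f$ changes neither $I_f$ nor $\Imax$, so we may assume $f\ge0$.

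\begin{restatable}[Attaining the Exponent]{theorem}{attainthm}\label{thm:attain}
For each $\delta\in(0,1)$ there is a constant $C_\delta\ge1$ such that the following hold for all integers $M\ge N\ge16$.
\begin{enumerate}
\item[(a)] Let $f\ge0$, $R=M/8$ and $\varepsilon=C_\delta M/N^{3/2}$, and suppose $\varepsilon\le1/2$. There is a $\delta$-certificate for $I_f$ that, under $D_M$, returns
\[
(1-\varepsilon)\frac{f(R)}{R}+\Bigl(1-\frac1R\Bigr)f(2\varepsilon)
\]
with probability at least $1-\delta$.
\item[(b)] For $f(t)=\frac12|t-1|$ there is a $\delta$-certificate that, under $D_N$, returns $1-C_\delta/N$ with probability at least $1-\delta$.
\end{enumerate}
\end{restatable}

At $\varepsilon=0$ the expression in (a) is exactly $\Imax(R)$.

\begin{proof}[Proof sketch]
Pairs and triples estimate $\sum_ip_i(Mp_i-1)^2$, and the condition on $U_5$ controls the variance of this estimate. By (i), the same estimate serves for rows, columns and cells. Acceptance is therefore evidence that all but $O(\gamma)$ of the mass lies where all three have probability about $1/M$. The density ratio there is of order $M$. See Appendix~\ref{app:attain}.
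\end{proof}

\section{Findings}\label{sec:findings}

Fix $\delta\in(0,1/2)$. Let $\Cert_f(N)$ be the supremum of those $c$ for which some $\delta$-certificate and some law $P$ satisfy $\Pr_{P^N}[B\ge c]\ge1/2$.

\begin{corollary}[Sharp Rates]\label{cor:rates}
As $N\to\infty$, with constants depending only on $\delta$ and $f$:
\begin{enumerate}
\item for $f(t)=t\ln t$, \ $\frac32\ln N-\ln\ln N-O(1)\le\Cert_f(N)\le\frac32\ln N+O(1)$;
\item for $f(t)=t^\alpha-1$ with $\alpha>1$, \ $\Cert_f(N)=\Theta(N^{3(\alpha-1)/2})$;
\item for $f(t)=\frac12|t-1|$, \ $\Cert_f(N)=1-\Theta(1/N)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Choose $k$ with $\delta+1/k<1/2$. In the first two cases $\Imax(M)$ equals $\ln M$ and $M^{\alpha-1}-1$, so Theorem~\ref{thm:ceiling} gives the upper bounds. For the first lower bound, apply Theorem~\ref{thm:attain}(a) to $t\ln t-t+1$ with $M=\lfloor N^{3/2}/\ln N\rfloor$. Then $f(R)/R\ge\ln R-1$ and $\varepsilon\ln R=O(1)$. For the second, apply it to $t^\alpha-1-\alpha(t-1)$ with $M=\lfloor N^{3/2}/(2C_\delta)\rfloor$.

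The third lower bound is Theorem~\ref{thm:attain}(b). For the upper bound we use the contamination idea of \citet[Theorem~3.1]{ms}. The law $Q=(1-\frac1{kN})P+\frac1{kN}P_X\otimes P_Y$ has the marginals of $P$, so $I_f(Q)=(1-\frac1{kN})I_f(P)\le1-\frac1{kN}$. The laws $P^N$ and $Q^N$ are within $1/k$ in total variation. Hence $\Pr_{P^N}[B>1-\frac1{kN}]\le\delta+1/k$.
\end{proof}

\section{Discussion}

By Corollary~\ref{cor:rates}, certifying $I$ nats from a type takes $e^{(2/3+o(1))I}$ samples on the most favorable distribution. The earlier ceiling implied only that order $e^{I/2}$ samples are necessary.

This improvement cannot be obtained from $I(X;Y)\le H(X)$. By \eqref{eq:var} and \eqref{eq:cheb} below, a sample with no repeats certifies $\sum_ip_i^2=O(N^{-2})$, and hence $H\ge2\ln N-O(1)$. Entropy and mutual information therefore have different type-based ceilings. The absence of collisions is evidence for high entropy, whereas evidence for dependence requires collisions to occur.

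\subsection{Limitations and Future Directions}

\textbf{Labels.} Like the theorem of \citet{rk}, the $N^{3/2}$ ceiling concerns type-based estimators. It does not cover a critic that also reads the content of the reports.

\textbf{Lower-order terms.} A gap of $\ln\ln N$ remains for Shannon information. We have not optimized the constant $400$ or the dependence on $k$. The term $\binom N2$ in Theorem~\ref{thm:ceiling} is the smaller one until $N$ is about $6.4\times10^5$.

\textbf{The adversary.} Our surrogate depends on the estimator. We prove that it exists, and give no efficient way to find it.

\section{Conclusions}

An unlabeled table of $N$ pairs can certify dependence across order $N^{3/2}$ symbols and no more. The ceiling holds for every $f$ with $f(0)<\infty$ and every joint law, and a count of collisions attains its exponent.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:ceiling}}\label{app:ceiling}

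We begin with the bound that turns a density ratio into a ceiling.

\begin{lemma}[Bounded Ratio]\label{lem:chord}
If $M\ge1$ and $r_Q\le M$, then $I_f(Q)\le\Imax(M)$. Moreover, $r_Q(x,y)\le M$ whenever row $x$ or column $y$ has mass at least $1/M$.
\end{lemma}

\begin{proof}
Convexity gives $f(r)\le\frac rMf(M)+(1-\frac rM)f(0)$ on $[0,M]$, and $r_Q$ has mean $1$ under $Q_X\otimes Q_Y$. The second claim follows from $Q(x,y)\le\min\{Q_X(x),Q_Y(y)\}$.
\end{proof}

Fix a function $\varphi$ from types to $[0,1]$, and put $\Phi(P)=\E_{S\sim P^N}\varphi(\mathcal T(S))$. The main work is the following statement, which does not involve $f$.

\begin{proposition}[Surrogate]\label{prop:surrogate}
For every $P$, $N\ge2$ and real $M\ge1$, there is a finitely supported law $Q$ with $r_Q\le M$ and $\Phi(Q)\ge\Phi(P)-400N^{3/2}/M$.
\end{proposition}

\paragraph{Preparation.} If $400N^{3/2}\ge M$, a point mass will do. Otherwise set
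\[
\tau=1/M,\qquad\sigma=12\tau,\qquad\zeta=N^{3/2}\sigma<0.03 .
\]
Truncating $P$ to a finite support changes $\Phi$ by an arbitrarily small amount. Next, mix in with weight $10\sigma$ the uniform law on a $120\times120$ square of new rows and columns. This changes $\Phi$ by at most $10N\sigma\le7.1\zeta$. From now on $P$ denotes the resulting law.

A row or column of $P$ is \emph{heavy} if its mass exceeds $\tau$. All other labels, including any that we create later, are \emph{light}. The \emph{mark} of a cell is the cell with each light coordinate replaced by $*$. Write $\circ=(*,*)$, and call marks with exactly one star \emph{mixed}. Let $\mu$ be the law of the mark under $P$, and discard marks of probability zero. The rows and columns of the added square have mass $\tau$, so $\mu(\circ)\ge10\sigma$.

We temporarily allow \emph{dust} coordinates. These are light labels drawn from an atomless law, so they never repeat.

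\subsubsection{The Pair Model}

The \emph{link} between two cells records which \emph{light} labels they share. Its value is $0$ (none), $\row$, $\col$ or $\both$. The marks and links of a sample determine its type: give every star a new label, and then make the identifications that the links generate.

For a finite measure $g$ on cells, let $g(m)$ be its mass on mark $m$ and let $|g|$ be its total mass. Its \emph{kernel} is
\[
K^g(m,m',a)=(g\otimes g)\{\text{ordered pairs of cells with marks $m,m'$ and link $a$}\},\qquad a\ne0.
\]
Write $|K|(m,m')=\sum_{a\ne0}K(m,m',a)$. Then $K^{cg}=c^2K^g$ and $|K^g|(m,m')\le g(m)g(m')$.

Call an array $K\ge0$ \emph{admissible} if it is symmetric in $m,m'$, links only coordinates that are starred in both marks, and satisfies
\begin{equation}\label{eq:adm}
|K|(m,m')\le\mu(m)\mu(m'),\qquad\sum_{m'}|K|(m,m')\le\sigma\mu(m).
\end{equation}
The \emph{pair model} of $K$ first draws marks $m_1,\dots,m_N$ independently from $\mu$. Given the marks, each pair $\{i,j\}$ independently receives link $a\ne0$ with probability $K(m_i,m_j,a)/(\mu(m_i)\mu(m_j))$, and otherwise link $0$. Form a type by the rule above, and let $\Psi(K)$ be the expectation of $\varphi$. This is a polynomial in the entries of $K$. Two distinct pairs of indices are \emph{adjacent} if they intersect.

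\begin{lemma}[Pairs Suffice]\label{lem:pair}
Let $Q$ have mark law $\mu$. Suppose that each fixed cell has a nonzero link to a draw from $Q$ with probability at most $\sigma$. Then $K^Q$ is admissible and $|\Phi(Q)-\Psi(K^Q)|\le2\zeta^2$.
\end{lemma}

\begin{proof}
Admissibility is immediate. Condition on the marks; the draws remain independent. Replace the true links $L_\alpha$, one pair $\alpha$ at a time, by conditionally independent copies $L'_\alpha$. The final result is the pair model.

At step $\alpha$, let $W$ be the current vector of the other links. Let $W^0$ be $W$ with the unreplaced links adjacent to $\alpha$ set to $0$. Given the marks, $L_\alpha$ and $L'_\alpha$ have the same law, and each is independent of $W^0$. So $d(a,W):=\varphi(a,W)-\varphi(0,W)$ satisfies $\E d(L_\alpha,W^0)=\E d(L'_\alpha,W^0)$. Also $|d(a,W)-d(a,W^0)|\le2\cdot\mathbf 1[a\ne0,\,W\ne W^0]$. After averaging over the marks, this step changes $\E\varphi$ by at most
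\[
2\sum_\beta\bigl(\Pr[L_\alpha\ne0,L_\beta\ne0]+\Pr[L'_\alpha\ne0,L_\beta\ne0]\bigr),
\]
where $\beta$ runs over the unreplaced pairs adjacent to $\alpha$. Each probability is at most $\sigma^2$: condition on the common draw for the first, and on its mark for the second. There are at most $N^3/2$ unordered adjacent pairs $\{\alpha,\beta\}$, and each is charged once. The total is at most $2N^3\sigma^2=2\zeta^2$.
\end{proof}

The lemma applies to $P$ itself, since $2\tau\le\sigma$.

\subsubsection{A Fractional Surrogate}

\paragraph{Budgets.} A \emph{line} is a light row or light column of $P$. The \emph{profile} $P_v$ of a line $v$ records its mass on each mark, and has total mass at most $\tau$. A cell with a mixed mark lies on one line, and a cell with mark $\circ$ lies on two. Thus $\sum_vP_v(m)=\mu(m)$ for mixed $m$, and $\sum_vP_v(\circ)=2\mu(\circ)$.

Given a set $\mathcal S$ of mixed marks, define
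\[
\theta_v=\frac{P_v(\circ)}{P_v(\circ)+P_v(\mathcal S)},\qquad b(m)=\sum_v\theta_vP_v(m)\quad(m\text{ mixed}),\qquad b(\circ)=\mu(\circ),
\]
with $\theta_v=0$ when $P_v(\circ)=0$. We will rebuild a fraction $\theta_v$ of line $v$, and the \emph{budget} $b(m)$ is the mass that this releases at mark $m$.

Start from $\mathcal S=\emptyset$. While some mixed $m\notin\mathcal S$ has $b(m)<10\sigma$, add it to $\mathcal S$. The process ends because there are finitely many marks, and no budget increases along the way. Call the marks in the final set $\mathcal S$ \emph{pinned}. Call $\circ$ and the remaining mixed marks \emph{free}. Then
\begin{equation}\label{eq:budget}
b(m)<10\sigma\quad(m\text{ pinned}),\qquad\mu(m)\ge b(m)\ge10\sigma\quad(m\text{ free}).
\end{equation}

With $\mathbf 1_m$ denoting the unit mass at $m$, put
\[
z_v=\sum_{m\in\mathcal S}P_v(m)(\mathbf 1_m-\mathbf 1_\circ),\qquad u_v=P_v-z_v,\qquad w_v=(1-\theta_v)u_v+z_v .
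\]
The profile $u_v$ is $P_v$ with its pinned mass moved to $\circ$. It is supported on free marks and has total mass at most $\tau$. The profile $w_v$ equals $P_v$ on pinned marks and $(1-\theta_v)P_v$ on free mixed marks, and $w_v(\circ)=0$.

\paragraph{Blocks.} A \emph{block} is a finite measure on cells whose light labels are used nowhere else. The \emph{row block} with profile $w$ is one new row, with mass $w(*,y)$ in each heavy column $y$ and mass $w(\circ)$ on dust columns. Column blocks are defined symmetrically. We use three families of blocks.
\begin{enumerate}
\item For each line $v$, the \emph{frozen block} is the row or column block with profile $w_v$. Let $K_{\rm fr}$ be the sum of the kernels of the frozen blocks.
\item For each cell $e=(x,y)$ of mark $\circ$ in the support of $P$, put $s_{v,e}=P(e)/u_v(\circ)\le1$ for $v\in\{x,y\}$. The \emph{cross block} of $e$ has one new row with profile $s_{x,e}u_x$ and one new column with profile $s_{y,e}u_y$. Both profiles give mass $P(e)$ to $\circ$, and this mass is the single cell where the new row and column meet. A cross block has coefficient $1$.
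\item For each line $v$, the \emph{remainder block} is the row or column block with profile $u_v$. It has coefficient $c_v=1-(1-\theta_v)^2-\sum_{e\in v}s_{v,e}^2$, and is omitted if $c_v=0$.
\end{enumerate}
Since $\sum_{e\in v}s_{v,e}=\theta_v$, we have $0\le2\theta_v(1-\theta_v)\le c_v\le2\theta_v$. Cross blocks have mass at most $2\tau$, and the other blocks have mass at most $\tau$.

Rescale each cross or remainder block $\tilde g$, with coefficient $c$, to $g=\sigma\tilde g/|\tilde g|$, and give it the weight $\nu^0_g=c|\tilde g|^2/\sigma^2\in[0,1]$. Then
\begin{equation}\label{eq:scale}
\nu^0_gK^g=cK^{\tilde g},\qquad\nu^0_g\,g=\frac{c|\tilde g|}{\sigma}\,\tilde g .
\end{equation}
Let $G$ be the finite family of rescaled blocks. Each has mass $\sigma$ and uses only free marks. For $\nu\in[0,1]^G$, define the kernel and the \emph{load}
\[
K_\nu=K_{\rm fr}+\sum_{g\in G}\nu_gK^g,\qquad\lambda_\nu(m)=\sum_{g\in G}\nu_g\,g(m).
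\]
Call $\nu$ \emph{feasible} if $\lambda_\nu(m)\le b(m)$ for every free $m$.

\begin{lemma}[Feasibility]\label{lem:feasible}
We have $\lambda_{\nu^0}(m)\le b(m)/2$ for every free $m$. If $\nu$ is feasible, then $\sum_g\nu_g\le1/\sigma$, the kernel $K_\nu$ is admissible, and $|K_\nu|(m,m')\le\mu(m)\mu(m')/10$ whenever $m$ or $m'$ is free.
\end{lemma}

\begin{proof}
The factor $c|\tilde g|/\sigma$ in \eqref{eq:scale} is at most $1/6$ for a cross block, and at most $\theta_v/6$ for the remainder block of $v$. At a free mixed mark, each of the two families therefore contributes at most $\frac16\sum_v\theta_vP_v(m)=b(m)/6$. At $\circ$, the cross blocks contribute at most $\mu(\circ)/6$, and the remainder blocks at most $\frac16\sum_v\theta_vu_v(\circ)=\frac16\sum_vP_v(\circ)=\mu(\circ)/3$. This proves the first claim.

Let $\nu$ be feasible. Summing the loads gives $\sigma\sum_g\nu_g\le1$. The frozen blocks have total mass $\mu(m)$ at a pinned mark and $\mu(m)-b(m)$ at a free mark. So the weighted mass of all blocks at any mark $m$ is at most $\mu(m)$. Every block has mass at most $\sigma$, which gives the second inequality in \eqref{eq:adm}.

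If $m'$ is free, that inequality and \eqref{eq:budget} give $|K_\nu|(m,m')\le\sigma\mu(m)\le\mu(m)\mu(m')/10$. The case of free $m$ is symmetric. If both marks are pinned, then $|K_\nu|(m,m')=\sum_vP_v(m)P_v(m')\le\mu(m)\mu(m')$. Marks without a star have no links.
\end{proof}

\begin{lemma}[Cost of Pinning]\label{lem:pinned}
$|\Psi(K^P)-\Psi(K_{\nu^0})|\le4\zeta^2$.
\end{lemma}

\begin{proof}
Each of the two kernels gives the link $\both$ mass $\sum_eP(e)^2$, summed over cells of mark $\circ$, and all of it lies at $(\circ,\circ)$. The sum of the $\row$ and $\both$ parts is $\sum_x(u_x+z_x)^{\otimes2}$ for $K^P$, where $x$ runs over light rows. By \eqref{eq:scale} and the choice of $c_x$, the same sum for $K_{\nu^0}$ is
\[
\sum_x\Bigl[\bigl((1-\theta_x)u_x+z_x\bigr)^{\otimes2}+\bigl(1-(1-\theta_x)^2\bigr)u_x^{\otimes2}\Bigr].
\]
Subtracting gives
\begin{equation}\label{eq:diff}
(K^P-K_{\nu^0})(\cdot,\cdot,\row)=\sum_x\theta_x\,(z_x\otimes u_x+u_x\otimes z_x),
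\end{equation}
and likewise for columns.

Every kernel on the segment from $K_{\nu^0}$ to $K^P$ is admissible, and we differentiate $\Psi$ along this segment. At a point of the segment, fix $m_1=m$ and $m_2=m'$, and generate all the other marks and links from the pair model. Let $\Delta(m,m')$ be the expected change in $\varphi$ when link $\{1,2\}$ is switched from $0$ to $\row$. By exchangeability and \eqref{eq:diff}, row links contribute
\begin{equation}\label{eq:deriv}
2\binom N2\sum_x\theta_x\sum_{m\in\mathcal S}P_x(m)\sum_{m'}u_x(m')\bigl[\Delta(m,m')-\Delta(\circ,m')\bigr]
\end{equation}
to the derivative.

In a nonzero term, $m=(*,y)$ is pinned and $m'$ is free, so draw $2$ is not in column $y$. Couple the experiments with $m_1=m$ and $m_1=\circ$ by using the same other marks and the same links not involving draw $1$. Suppose that no draw $j\ge3$ is in column $y$, and that draw $1$ has no link to any $j\ge3$ in either experiment. Then draw $1$ has a column to itself in both experiments, and the two types agree for each of the two values of link $\{1,2\}$. By \eqref{eq:adm}, the supposition fails with probability at most $NP_Y(y)+2N\sigma$. Hence
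\[
|\Delta(m,m')-\Delta(\circ,m')|\le2N\bigl(P_Y(y)+2\sigma\bigr).
\]
Using \eqref{eq:budget} and $\sum_mb(m)\le1$, the absolute value of \eqref{eq:deriv} is at most
\[
2N^3\tau\sum_{(*,y)\in\mathcal S}b(*,y)\bigl(P_Y(y)+2\sigma\bigr)\le2N^3\tau(10\sigma+2\sigma)=2\zeta^2 .
\]
Column links contribute at most the same amount.
\end{proof}

\subsubsection{Rounding}

Write $\psi(\nu)=\Psi(K_\nu)$, which is a polynomial in $\nu$, and put $\rho=(N\sigma)^{3/2}$. A coordinate $g$ is \emph{floating} if $0<\nu_g<1$. For $h\in\mathbb R^G$, let $\sqrt\nu\,h$ be the vector with entries $\sqrt{\nu_g}\,h_g$.

\begin{lemma}[Curvature]\label{lem:curv}
Let $\nu$ be feasible, and let $H$ be a subspace of dimension $d\ge1$ supported on its floating coordinates. Then some Euclidean unit vector $h\in H$ satisfies
\[
\frac{\mathrm d^2}{\mathrm dt^2}\psi(\nu+t\sqrt\nu\,h)\Big|_{t=0}\ge-\frac{\rho}{\sqrt d}.
\]
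\end{lemma}

\begin{proof}
Refine the pair model so that each nonzero link also records its \emph{source}, namely the summand of $K_\nu$ that produced it. Given the marks, the pair $\alpha=\{i,j\}$ has source $g\in G$ with probability $\nu_g\kappa^g_\alpha$, where
\[
\kappa^g_\alpha=\frac{|K^g|(m_i,m_j)}{\mu(m_i)\mu(m_j)}\le\frac{g(m_i)g(m_j)}{\mu(m_i)\mu(m_j)} .
\]
Let $\omega_\alpha$ be the conditional probability of link $0$. If every $\kappa^g_\alpha$ vanishes, set $V_\alpha=0$. Otherwise both marks are free, so $\omega_\alpha\ge9/10$ by Lemma~\ref{lem:feasible}, and for floating $g$ we set
\[
V_\alpha(g)=\frac{\mathbf 1[\alpha\text{ has source }g]}{\sqrt{\nu_g}}-\frac{\sqrt{\nu_g}\,\kappa^g_\alpha}{\omega_\alpha}\,\mathbf 1[\alpha\text{ has link }0].
\]
Given the marks, the vectors $V_\alpha$ are independent and have mean zero. By Cauchy--Schwarz and $\sum_g\nu_g\kappa^g_\alpha\le1-\omega_\alpha$, their conditional covariance matrices $\Sigma_\alpha$ satisfy
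\begin{equation}\label{eq:cov}
h^\top\Sigma_\alpha h=\sum_gh_g^2\kappa^g_\alpha+\frac1{\omega_\alpha}\Bigl(\sum_gh_g\sqrt{\nu_g}\,\kappa^g_\alpha\Bigr)^2\le2\sum_gh_g^2\kappa^g_\alpha .
\end{equation}

Moving from $\nu$ to $\nu+t\sqrt\nu\,h$ multiplies the probability of each outcome at $\alpha$ by $1+t\langle V_\alpha,h\rangle$. Therefore $\psi(\nu+t\sqrt\nu\,h)=\E\bigl[\varphi\prod_\alpha(1+t\langle V_\alpha,h\rangle)\bigr]$. Let $\Pi$ be the orthogonal projection onto $H$. The second derivatives at $t=0$ along an orthonormal basis of $H$ sum to
\[
\E[\varphi Z],\qquad Z=\sum_{\alpha\ne\beta}V_\alpha^\top\Pi V_\beta,
\]
where the sum is over ordered pairs. Conditional independence gives $\E Z=0$, and together with \eqref{eq:cov} it gives
\[
\E Z^2=2\sum_{\alpha\ne\beta}\E\tr(\Pi\Sigma_\alpha\Pi\Sigma_\beta)\le8\sum_{g,g'}\Pi_{gg'}^2\sum_{\alpha\ne\beta}\E\bigl[\kappa^g_\alpha\kappa^{g'}_\beta\bigr].
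\]
There are at most $N^4/4$ disjoint ordered pairs $(\alpha,\beta)$, and for each the last expectation is at most $\sigma^4$. There are at most $N^3$ adjacent ordered pairs, and for each, by \eqref{eq:budget}, it is at most
\[
\sigma^2\sum_m\frac{g(m)g'(m)}{\mu(m)}\le\frac{\sigma^3}{10}.
\]
Since $N\sigma\le1$, the inner sum is at most $\rho^2/2$. Also $\sum_{g,g'}\Pi_{gg'}^2=d$, so $\E Z^2\le4d\rho^2$. It follows that $|\E[\varphi Z]|=|\E[(\varphi-\frac12)Z]|\le\rho\sqrt d$. One of the $d$ basis vectors therefore has second derivative at least $-\rho/\sqrt d$.
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
There is $\nu^*\in\{0,1\}^G$ with $\lambda_{\nu^*}(m)\le b(m)-\sigma$ for every free $m$, and $\psi(\nu^*)\ge\psi(\nu^0)-22\zeta$.
\end{lemma}

\begin{proof}
We proceed in phases, starting from $\nu^0$. Suppose the current point $\nu$ has floating set $A$, of size $n\ge1$. Call a mark \emph{protected} if $\sum_{g\in A}g(m)>4\sigma$. Each block has mass $\sigma$, so fewer than $n/4$ marks are protected. Let $\mathcal W$ be the polytope of points in $[0,1]^G$ that agree with $\nu$ outside $A$ and have the same load as $\nu$ at every protected mark. The next point $\nu'$ is a maximizer over $\xi\in\mathcal W$ of
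\begin{equation}\label{eq:obj}
\psi(\xi)+\frac{2\rho}{\sqrt n}\sum_{g\in A}\xi_g\ln\xi_g,\qquad 0\ln0:=0.
\end{equation}

\textbf{Loads.} Floating sets only shrink. A mark keeps its initial load until the first phase in which it is unprotected. From then on, only coordinates that were floating in that phase can move, so its load changes by at most $4\sigma$ in total. By Lemma~\ref{lem:feasible} and \eqref{eq:budget}, every point of every $\mathcal W$ has load at most $b(m)/2+4\sigma\le b(m)-\sigma$ at each free mark. In particular, all these points are feasible.

\textbf{Progress.} Suppose that $\nu'$ has more than $n/2$ floating coordinates. Consider the vectors $h$ supported on them for which the direction $\sqrt{\nu'}\,h$ changes no protected load. They form a subspace of dimension $d>n/4$. Take the unit vector $h$ given by Lemma~\ref{lem:curv}. The line $\nu'+t\sqrt{\nu'}\,h$ stays in $\mathcal W$ for small $|t|$. Along it, $\sum_g\xi_g\ln\xi_g$ has second derivative $\sum_gh_g^2=1$ at $t=0$. So \eqref{eq:obj} has second derivative at least $2\rho/\sqrt n-\rho/\sqrt d>0$, which contradicts maximality. Hence $n$ falls by at least half in each phase, and the process ends at an integral point $\nu^*$.

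\textbf{Cost.} Compare \eqref{eq:obj} at $\nu'$ and at $\nu$. The regularizer is nonpositive, so
\[
\psi(\nu)-\psi(\nu')\le\frac{2\rho}{\sqrt n}\sum_{g\in A}\nu_g\ln\frac1{\nu_g}.
\]
On $[0,1]$ we have $t\ln(1/t)\le e^{-1}\min\{1,4t^{3/4}\}$. H\"older's inequality and $\sum_g\nu_g\le1/\sigma$ give $\sum_{g\in A}\nu_g^{3/4}\le n^{1/4}\sigma^{-3/4}$. Since $\rho=\zeta\sqrt\sigma$, the phase costs at most
\[
\frac{2\zeta}{e}\min\bigl\{(n\sigma)^{1/2},\,4(n\sigma)^{-1/4}\bigr\}.
\]
Use the first term for phases with $n\sigma\le1$ and the second for the others. Both sums are dominated by geometric series, and the total cost is at most
\[
\frac{2\zeta}{e}\Bigl(\frac1{1-2^{-1/2}}+\frac4{1-2^{-1/4}}\Bigr)<22\zeta .\qedhere
\]
\end{proof}

\subsubsection{Assembling the Surrogate}

\begin{proof}[Proof of Proposition~\ref{prop:surrogate}]
Let $Q$ be the sum of the following measures:
\begin{itemize}
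\item the restriction of $P$ to cells with both coordinates heavy;
\item the frozen blocks, and the blocks $g\in G$ with $\nu^*_g=1$;
\item for each free mark $m$, a \emph{filler} of mass $b(m)-\lambda_{\nu^*}(m)\ge\sigma$, with mark $m$ and with dust in each starred coordinate.
\end{itemize}
Then $Q$ has mark law $\mu$. In particular it is a probability law, and each heavy label has the same mass as under $P$. Nonzero links occur only within a block, and each block has mass at most $\sigma$. So $K^Q=K_{\nu^*}$, and Lemma~\ref{lem:pair} applies to $Q$. Lemmas~\ref{lem:pair}, \ref{lem:round} and~\ref{lem:pinned} give
\[
\Phi(Q)\ge\psi(\nu^*)-2\zeta^2\ge\Psi(K^P)-22\zeta-6\zeta^2\ge\Phi(P)-22\zeta-8\zeta^2 .
\]

Now replace the dust in each block, and in each coordinate of each filler, by an independent uniform choice from a private set of $J$ new labels. This changes $\Phi(Q)$ by at most $N^2/J$, and makes $Q$ finitely supported.

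We check $r_Q\le M$ using Lemma~\ref{lem:chord}. The bound holds at every cell with a heavy coordinate. Frozen blocks have no other cells, since $w_v(\circ)=0$. In a rescaled remainder block, the new row or column has mass $\sigma\ge\tau$. In a rescaled cross block, the row or the column of the central cell has mass at least $\sigma/2\ge\tau$. Finally, the filler of $\circ$ is uniform on a private square. Its ratio is the reciprocal of its mass, which is at most $1/\sigma$.

Including the cost $7.1\zeta$ of the preparation, the loss is at most $29.1\zeta+8\zeta^2\le30\zeta=360N^{3/2}/M$. The truncation error and $N^2/J$ can be made arbitrarily small, so the total is below $400N^{3/2}/M$.
\end{proof}

\ceilingthm*

\begin{proof}
Let $M=k\min\{400N^{3/2},\binom N2\}$, and let $\varphi$ be the probability, given the type, that $B>\Imax(M)$. If $r_Q\le M$, then $\Phi(Q)\le\delta$ by Lemma~\ref{lem:chord} and the validity of $B$. We must show that $\Phi(P)\le\delta+1/k$. If $M=400kN^{3/2}$, this follows from Proposition~\ref{prop:surrogate}.

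If $M=k\binom N2$, let $Q$ be the empirical law of $M$ independent draws from $P$. Each of its rows has mass at least $1/M$, so $r_Q\le M$. A sample from $Q$ picks $N$ of the $M$ draws with replacement. The picked indices are distinct with probability at least $1-1/k$. Conditionally on that event, and averaged over $Q$, the sample has law $P^N$. Hence $\delta\ge\E\,\Phi(Q)\ge\Phi(P)-1/k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:attain}}\label{app:attain}

In this section $C$ denotes a constant that depends only on $\delta$ and may change from line to line. Since $N\le M\le N^{3/2}$, the number $\gamma=M/N^{3/2}$ satisfies
\begin{equation}\label{eq:gamma}
\frac1N\le\frac M{N^2}\le\frac{M^2}{N^3}=\gamma^2\le1 .
\end{equation}
For a discrete law $p$, put $\pi_j=\sum_ip_i^j$. Let $U_j$ be the fraction of $j$-subsets of $N$ independent draws from $p$ whose members all coincide. Two random $j$-subsets overlap in exactly $i\ge1$ indices with probability $O(N^{-i})$, and in that case both are constant with probability $\pi_{2j-i}$. Disjoint subsets are independent. So for $2\le j\le5$,
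\begin{equation}\label{eq:var}
\E U_j=\pi_j,\qquad\Var U_j\le C\sum_{i=1}^j\frac{\pi_{2j-i}}{N^i}\le C\pi_j^2\sum_{i=1}^j\bigl(N\pi_j^{1/j}\bigr)^{-i},
\end{equation}
where the last step uses $\pi_l\le\pi_j^{l/j}$ for $l\ge j$. We use Chebyshev's inequality in the form
\begin{equation}\label{eq:cheb}
\Pr[W\le w]>\delta\quad\Longrightarrow\quad\E W\le w+\sqrt{\Var W/\delta}.
\end{equation}
Call an atom \emph{typical} if its mass lies in $[1/(2M),2/M]$.

\begin{lemma}[Collision Test]\label{lem:test}
For a sufficiently large $a=a(\delta)$, the test of Section~\ref{sec:test} accepts under $D_M$ with probability at least $1-\delta$. Suppose it accepts under $P$ with probability greater than $\delta$. Then each of the laws $P_X$, $P_Y$ and $P$ has $\pi_2\le C/M$, and puts mass at most $C\gamma$ on atypical atoms.
\end{lemma}

\begin{proof}
Under $D_M$, condition (i) always holds and $\pi_j=M^{1-j}$. By \eqref{eq:gamma} and \eqref{eq:var}, both $MU_2$ and $M^2U_3$ have mean $1$ and variance at most $C\gamma^2$. Also $M^4U_5$ has mean $1$. The inequalities of Chebyshev and Markov give the first claim.

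For the second claim, let $p$ be any of the three laws. When (i) holds, the statistics $U_j$ of rows, columns and cells coincide. So each inequality in (ii) holds for the statistics of $p$ with probability greater than $\delta$.

\textbf{Fifth moment.} By \eqref{eq:var}, either $\pi_5\le CN^{-5}$ or $\sqrt{\Var U_5/\delta}\le\pi_5/2$. In the second case \eqref{eq:cheb} gives $\pi_5\le2aM^{-4}$. In both cases $M^4\pi_5/N\le C(\gamma^4+1/N)\le C\gamma^2$.

\textbf{Third moment.} Since $\pi_4\le\sqrt{\pi_3\pi_5}$, we have $\pi_4/N^2\le\pi_3/N^3+\pi_5/N$. Writing $q=M^2\pi_3$, we obtain $\Var(M^2U_3)\le C\gamma^2(q+1)$. Then \eqref{eq:cheb} gives $q\le1+a\gamma+C\gamma\sqrt{q+1}$. This implies $q\le C$, and hence $q\le1+C\gamma$.

\textbf{Second moment.} Cauchy--Schwarz gives $\pi_2\le\sqrt{\pi_3}\le C/M$. So $\Var(MU_2)\le C(1/N+M/N^2)\le C\gamma^2$. Applying \eqref{eq:cheb} to $-MU_2$ gives $M\pi_2\ge1-C\gamma$.

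Combining these bounds,
\[
\sum_ip_i(Mp_i-1)^2=M^2\pi_3-2M\pi_2+1\le C\gamma .
\]
Every atypical atom has $(Mp_i-1)^2\ge1/4$, which finishes the proof.
\end{proof}

\attainthm*

\begin{proof}
The estimator returns the stated value if the collision test accepts, and $0$ otherwise. Its behavior under $D_M$ follows from Lemma~\ref{lem:test}. Since $I_f\ge0$, it is valid for every $P$ whose acceptance probability is at most $\delta$. Let $P$ have acceptance probability greater than $\delta$. It remains to show that $I_f(P)$ is at least the stated value.

\textbf{Part (a).} Let $E$ be the set of typical cells whose row and column are also typical. By Lemma~\ref{lem:test}, $P(E)\ge1-\varepsilon$ if $C_\delta$ is large enough. On $E$ we have $r_P\ge M/8=R\ge2$.

Because $f\ge0$ is convex and $f(1)=0$, the function $f$ is nonincreasing on $[0,1]$, and $f(t)/t$ is nondecreasing on $[1,\infty)$. So $E$ contributes
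\[
\sum_{e\in E}P(e)\frac{f(r_P(e))}{r_P(e)}\ge(1-\varepsilon)\frac{f(R)}R
\]
to $I_f(P)$. The complement has product mass $w=(P_X\otimes P_Y)(E^c)\ge1-1/R\ge1/2$. By Jensen's inequality it contributes at least $wf(P(E^c)/w)\ge(1-1/R)f(2\varepsilon)$.

\textbf{Part (b).} Take $M=N$, so that $\gamma^2=1/N$. For total variation,
\[
1-I_f(P)=\sum_{x,y}\min\{P(x,y),\,P_X(x)P_Y(y)\}.
\]
Let $W$ count the pairs of draws that lie in the same typical row but in different columns, and write $\E W=\binom N2\chi$. Each pair is adjacent to at most $2N$ others, and a typical row has mass at most $2/N$. Hence $\Var W\le5\,\E W$. Acceptance implies $W=0$, so \eqref{eq:cheb} gives $\E W\le5/\delta$. Therefore
\[
\chi=\sum_{x\text{ typical}}\ \sum_yP(x,y)\bigl(P_X(x)-P(x,y)\bigr)\le\frac C{N^2}.
\]

Cells in typical rows with $P(x,y)\le P_X(x)/2$ thus have total $P$-mass at most $4N\chi\le C/N$. Cells with $P(x,y)>P_X(x)/2$ have total product mass at most
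\[
2\sum_{x,y}P(x,y)P_Y(y)=2\sum_yP_Y(y)^2\le C/N .
\]
So the typical rows contribute at most $C/N$ to $1-I_f(P)$, and by symmetry so do the typical columns. Every remaining cell has an atypical row and an atypical column. By Lemma~\ref{lem:test}, these cells have total product mass at most $C\gamma^2=C/N$. Hence $I_f(P)\ge1-C_\delta/N$.
\end{proof}

\end{document}
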